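# Capacitated Facility Location: The Cost of Deriving Submodular Inequalities from General Purpose Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the submodular inequalities for the capacitated facility location problem can be replaced by a moderate number of other cuts and branching steps. We allow arbitrary branching on the depot variables, split cuts, all inequalities valid for the surrogate knapsack and single-node flow relaxations, the effective capacity and single depot inequalities, and all inequalities valid for the uncapacitated problem.

The answer is no. We construct metric instances with $m$ depots, equal capacities and equal demands, in which one facet defining submodular inequality closes the whole duality gap. With the tools above, proving optimality takes $2^{\Omega(m)}$ steps, even when the data are bounded integers. When the data have $O(m)$ bits, $2^{\Omega(m)}$ steps are needed to close any fixed positive fraction of the gap.

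The bounds hold in a proof system in which all reasoning about the depot variables alone is free. In this system a submodular inequality whose support graph has treewidth $\tau$ has a derivation of size $2^{\tau}$ times a polynomial. Conversely, every bipartite graph of large treewidth $\tau$ has a subgraph that, for suitable data, supports a submodular inequality requiring size $2^{\tau^{\Omega(1)}}$, and $2^{\Omega(\tau)}$ if the graph is planar.

*Key words:* Cutting planes; Branch-and-cut; Lower bounds; Location problems.

We study how hard it is to obtain one family of cutting planes for the capacitated facility location (CFL) problem from the others. Aardal (1998) added redundant aggregate variables to CFL, so that a general purpose solver would generate knapsack cover and flow cover inequalities. She supplemented these with effective capacity, single depot and combinatorial inequalities, and found that the problem specific cuts were usually needed to reduce the gap further. The flow cover, effective capacity and single depot inequalities are special cases of the submodular inequalities of Wolsey (1989) and Aardal, Pochet and Wolsey (1995).

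Such experiments cannot tell whether a solver misses a short sequence of its own cuts, or whether no short sequence exists. The effective capacity and single depot inequalities are split cuts, so for them the difficulty is only one of separation. We show that the general submodular inequalities are different. Their coefficients come from $m+1$ maximum flow computations, yet a single one can be worth exponentially many branching steps and cuts from all the other families together.

Kolliopoulos and Moysoglou (2014) showed that the submodular inequalities can leave an unbounded integrality gap. We know of no earlier lower bound on the work needed to derive them. For branching on general disjunctions without cuts, exponential bounds for compact mixed-integer programs are due to Dadush and Tiwari (2020) and, for lot-sizing, to Dey and Shah (2022). Dash (2010) proved a superpolynomial bound for split cuts. Gläser and Pfetsch (2024) obtained the bound $2^{\Omega(n^{1/6-\epsilon})}$, in $n$ variables, for general branching, which simulates split cuts in pure integer programs. These last two results use monotone interpolation on pure integer programs. They cannot extend to our model, where every valid inequality in the integer variables is available in one step. Our exponent is linear in the number of binary variables, which is best possible.

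In Section 1 we introduce notation. In Section 2 we define branch-and-cut proofs and translate them into derivations that use only sums and maxima. These resemble the tropical circuits of Jerrum and Snir (1982), and more closely the circuits with scalar gates of Hertrich and Stargalla (2026), who prove exponential bounds for computing optimal spanning arborescences and matchings. The function that our derivations must reach is linear, so the source of hardness is different.

In Section 3 we describe the instances, and in Section 4 we prove the main lower bound. Its outline, a random restriction followed by a width argument on an expander, is borrowed from lower bounds for resolution; see Beame and Pitassi (1996), Ben-Sasson and Wigderson (2001), and Dantchev and Riis (2003). The new step is to use the flow released by closing random depots to neutralize dense inequalities with arbitrary real coefficients.

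In Section 5 we treat arbitrary support graphs. Treewidth plays a similar role for tropical circuits in Korhonen (2021), and grid minors are used in a similar way for Tseitin formulas by Galesi et al. (2019).

## 1 Problem Formulation

Let $M$ be a set of $m$ depots, with capacities $m_j$ and fixed costs $f_j$. Let $N$ be a set of $n$ clients, with demands $d_k>0$. The variable $y_j$ indicates that depot $j$ is open, and $v_{jk}$ is the flow from $j$ to $k$, at unit cost $c_{jk}$. The set $X^{CFL}$ consists of the points $(v,y)\in\mathbb R^{M\times N}\times\{0,1\}^M$ with

$$\sum_{j\in M}v_{jk}=d_k,\quad k\in N,\tag{1}$$

$$\sum_{k\in N}v_{jk}\le m_jy_j,\quad j\in M,\tag{2}$$

$$0\le v_{jk}\le d_ky_j,\quad j\in M,\ k\in N.\tag{3}$$

The minimum of $cv+fy$ over $X^{CFL}$ is $z_{IP}$, and the minimum with $y\in[0,1]^M$ is $z_{LP}$. A lower bound $\zeta$ closes the fraction $(\zeta-z_{LP})/(z_{IP}-z_{LP})$ of the duality gap.

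Dropping (2) gives the uncapacitated set $X^{UFL}$. The projection of $X^{CFL}$ on $y$ is the surrogate knapsack set $X^K=\{y\in\{0,1\}^M:\sum_jm_jy_j\ge d(N)\}$, where $d(K)=\sum_{k\in K}d_k$. We treat aggregate variables as linear forms in $v$.

Choose $J\subseteq M$, $K\subseteq N$ and an arc set $A\subseteq J\times K$. We call $(J\cup K,A)$ the *support graph* and write $v(A)=\sum_{(j,k)\in A}v_{jk}$. For $S\subseteq J$, let $F(S)$ be the largest flow that the depots in $S$ can send along $A$ without exceeding capacities or demands. Put $\rho_j=F(J)-F(J\setminus\{j\})$.

**Proposition 1** (Wolsey (1989), Aardal et al. (1995).) *The function $F$ is submodular, so $F(J\setminus Z)\le F(J)-\sum_{j\in Z}\rho_j$ for all $Z\subseteq J$. Hence the submodular inequality*

$$v(A)+\sum_{j\in J}\rho_j(1-y_j)\le F(J)\tag{4}$$

*is valid for $X^{CFL}$.*

## 2 Branch-and-Cut Proofs and Derivations

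**Definition 1** A *branch-and-cut proof* is a rooted tree with a linear system at each node. The root starts with the linear relaxation of CFL. A child starts with the final system of its parent and additional *branching constraints*, which are linear inequalities in $y$. For a given node, let $Y$ be the set of $y\in X^K$ satisfying all its branching constraints. The sets $Y$ of the children must cover that of the parent.

Each node counts as one step. At a node, cuts of the following kinds may be added one after another.

* **(C1)** Any inequality in $y$ that is valid on $Y$. This counts as one step.
* **(C2)** Given polyhedra $Q_1,\dots,Q_r\subseteq\mathbb R^M$ covering $Y$, any inequality that, for each $p$, is implied by the current system and $y\in Q_p$. This counts as $r$ steps.
* **(C3)** Let $x_1,\dots,x_r$ be linear forms in $v$, and let $x_0=\sum_{p=1}^rx_p$. Suppose that the current system implies bounds $\underline x_p(y)\le x_p\le\overline x_p(y)$, $0\le p\le r$, which are affine in $y$. We may add any inequality in $(x_1,\dots,x_r,y)$ that follows from these bounds and $y\in Y$. This counts as $r$ steps.
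* **(C4)** Any inequality valid for $X^{UFL}$. This counts as one step.
* **(C5)** Any submodular inequality. This counts as $2^\tau$ steps, where $\tau$ is the treewidth of its support graph.

The tree *proves* an inequality if the system at every leaf is infeasible or implies it.

There is no restriction on coefficients, on rank, or on the reuse of cuts. Rule (C1) contains the lifted knapsack cover inequalities. Rule (C2) contains the split, mixed-integer rounding and lift-and-project cuts. Rule (C3) contains the lifted flow cover inequalities for every client set, and (C4) contains the combinatorial inequalities.

The remaining two families used by Aardal (1998) fall under (C2). Let $K_j$ be the set of neighbors of depot $j$ in the support graph, let $\bar m_j=\min(m_j,d(K_j))$, and suppose that $\lambda=\sum_{j\in J}\bar m_j-d(K)>0$. Let $P\subseteq J$. For $p\in P$, let $\bar K_p\subseteq K_p$ consist of clients adjacent only to $p$, with $d(\bar K_p)\le m_p$. The single depot inequalities have the form

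$$v(A)+\sum_{j\in J\setminus P}(\bar m_j-\lambda)^+(1-y_j)+\sum_{p\in P}d(\bar K_p)(1-y_p)\le d(K),\tag{5}$$

and $P=\emptyset$ gives the effective capacity inequalities.

**Lemma 2** *Inequality (5) is a split cut for the linear relaxation.*

*Proof.* Let $\xi$ be the sum of $1-y_j$ over the depots $j\in J\setminus P$ with $\bar m_j>\lambda$. If $\xi\le0$, the first sum in (5) vanishes, and (5) follows from (1) and (3). If $\xi\ge1$, then

$$v(A)\le\sum_{j\in J}\bar m_jy_j\le d(K)+\lambda\xi-\sum_{j\in J}\bar m_j(1-y_j).$$

This implies (5), because $d(\bar K_p)\le\bar m_p$. ■

We now replace all the rules by two, at the price of nonlinear right-hand sides.

**Definition 2** A *line* is an inequality $wv\ge\varphi(y)$, where $w\in\mathbb R^{M\times N}$ and $\varphi$ is a real function on $X^K$. A *derivation* is a sequence of lines, each of one of the following types.

* **(R0)** The line $0\ge0$, or a constraint from (1)–(3). An equation gives two lines.
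* **(R1)** A combination, with positive multipliers, of two earlier lines.
* **(R2)** The line $wv\ge\max(\varphi_1(y),\varphi_2(y))$, obtained from earlier lines $wv\ge\varphi_1(y)$ and $wv\ge\varphi_2(y)$ with the same $w$.

The *size* of a derivation is its number of lines. The *depth* of a line is the largest number of applications of (R1) on a chain of inferences leading to it. The depth of a derivation is the largest depth of a line. A derivation *establishes* $wv+qy\ge q_0$ on $Y$ if it has a line $wv\ge\varphi(y)$ with $\varphi(y)\ge q_0-qy$ for all $y\in Y$. When $Y$ is not mentioned, $Y=X^K$.

By induction, every line holds on $X^{CFL}$. Let $L=mn+m$ be the number of variables.

**Proposition 3** *If the support graph has treewidth $\tau$, then (4) is established by a derivation of size $O(2^\tau L)$.*

*Proof.* For a vertex $x$ of the support graph, let $A_x$ be the set of its arcs. Let $\mathrm{cap}_x(y)$ be $m_xy_x$ for a depot and $d_x$ for a client. The lines

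$$-v(A_x)\ge-\mathrm{cap}_x(y)\tag{6}$$

can be derived with $O(L)$ lines in total.

Take a nice tree decomposition of width $\tau$, with empty bags at the root and the leaves, in which each arc is introduced exactly once (see Cygan et al. (2015), Chapter 7). It has $O((\tau+1)(m+n))=O(L)$ nodes. At a node with bag $B$, let $A'$ be the arcs introduced and $W$ the vertices forgotten in its subtree. For each $C\subseteq B$ such that $C\cup W$ covers $A'$, we derive

$$-v(A')+\sum_{x\in C}v(A'\cap A_x)\ \ge\ -\min\Big\{\sum_{x\in C'}\mathrm{cap}_x(y):C'\subseteq W,\ C\cup C'\text{ covers }A'\Big\}.$$

At a leaf this is $0\ge0$, and introducing a vertex requires no new line. When an arc $(j,k)$ is introduced, $C$ contains one or both of its ends. In the second case we add $v_{jk}\ge0$. At a join node we add the lines of the two children. When $x$ is forgotten, we add (6) to the line for $C\cup\{x\}$, and then apply (R2) with the line for $C$ if it exists.

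By the max-flow min-cut theorem, the line at the root is $-v(A)\ge-F(\{j\in J:y_j=1\})$. It establishes (4) by Proposition 1. ■

**Proposition 4** *An inequality with a branch-and-cut proof of $s$ steps is established by a derivation of size $O(s^2L^2)$.*

*Proof.* Nodes with $Y=\emptyset$ can be ignored. We show by induction that every inequality in the system of a node is established on the set $Y$ of that node. In particular, each $y\in Y$ extends to a solution of the system. Constraints (1)–(3) are lines. The bounds on $y$, the branching constraints and the cuts (C1) are established by $0\ge0$.

Suppose that an inequality is implied by a feasible system of inequalities established on some set. A basic optimal dual solution shows that it is dominated by a nonnegative combination of at most $L$ of them. The same combination of lines establishes it on that set, with $O(L)$ new lines.

For (C2), do this on each nonempty set $Y\cap Q_p$, where the inequalities of $Q_p$ are established by $0\ge0$. The resulting lines have the same left-hand side, and we merge them by (R2).

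For (C3), first establish the bounds. Let the flow part of the cut be $\sum_{p\ge1}\alpha_px_p$. For each $\mu\in\{0,\alpha_1,\dots,\alpha_r\}$ write it as

$$\mu x_0+\sum_{p\ge1}(\alpha_p-\mu)x_p,$$

and bound each term below by the appropriate one of its two bounds. Merge these lines by (R2). For fixed $y\in Y$, minimizing $\sum\alpha_px_p$ under the bounds is a feasible continuous knapsack problem. Its Lagrangean dual function is concave and piecewise linear, and attains its maximum at one of the listed values of $\mu$. The merged line therefore establishes the cut. We have used $O(rL+r^2)$ lines.

For a cut (C4) with flow part $wv$, apply the same construction to each client $k$, with $x_j=v_{jk}$ and the bounds (1) and (3). This gives $\sum_jw_{jk}v_{jk}\ge d_k\min\{w_{jk}:y_j=1\}$. The sum over $k$ establishes the cut, with $O(m^2n)$ lines. Rule (C5) is handled by Proposition 3.

Finally, the inequality to be proved is established on the set $Y$ of every leaf. These sets cover $X^K$, and we merge the lines by (R2). ■

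## 3 Instances Solved by One Submodular Inequality

Let $G=(V,E)$ be a connected simple $D$-regular graph with $\nu$ vertices, where $D\ge2$, and let $d\ge4D$ be an integer. The instance $I(G,d)$ has one depot and one client for each $x\in V\cup E$, both called $x$, and $\nu$ further *spare* depots. Thus $m=(2+D/2)\nu$. Every demand is $d$ and every capacity is $d+1$. Let

$$A=\{(x,x):x\in V\cup E\}\cup\{(e,i):e\in E,\ i\in e\}.$$

The unit cost is $1$ on $A$ and $2$ elsewhere, so the costs are metric. Depots in $V$ have fixed cost $d-D$, and all other depots have fixed cost zero.

Take $J=V\cup E$ and $K=N$. Each client can be served by its own depot, so $F(J)=dn$. Closing depot $e\in E$ cuts off client $e$, so $\rho_e=d$. If depot $i\in V$ is closed, then client $i$ and the $D$ clients $e\ni i$ can be reached only from the $D$ depots $e\ni i$. Their total demand is $(D+1)d$ and the capacity available is $D(d+1)$, so $\rho_i=d-D$. Inequality (4) becomes

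$$v(A)+(d-D)\sum_{i\in V}(1-y_i)+d\sum_{e\in E}(1-y_e)\le dn.\tag{7}$$

The depots in $E$ resemble the depots $P$ in (5). Each has a private client and also serves some shared clients.

**Theorem 5** *Inequality (7) defines a facet of $\mathrm{conv}(X^{CFL})$. We have $z_{IP}-z_{LP}=(1-D/d)|E|$, and adding (7) to the linear relaxation closes the whole gap.*

*Proof.* Put $z^*=dn+(d-D)\nu$, $\ell=dn-v(A)$ and $\xi=\sum_{i\in V}(1-y_i)$. Under (1),

$$cv+fy=z^*+\ell-(d-D)\xi.\tag{8}$$

So (7) implies $cv+fy\ge z^*$. Equality holds at the solution $\pi^0$ in which all depots are open and each client uses its own depot. Hence $z_{IP}=z^*$, and (7) closes the gap.

The linear relaxation implies $\ell\ge0$ and $\ell\ge d\xi-|E|$. Therefore $\ell\ge(1-D/d)(d\xi-|E|)$, and $z_{LP}\ge z^*-(1-D/d)|E|$. This value is attained by $y_i=1-D/(2d)$, $v_{ii}=d-D/2$, $v_{ei}=1/2$ for $i\in e$, and $v_{ee}=d$, with all other depots open.

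For the facet property, fix a spare depot $0$. We use two modifications of $\pi^0$, both tight for (7).

* In $\pi^e$, depot $e$ is closed and client $e$ uses depot $0$.
* In $\pi^i$, depot $i$ is closed. Each depot $e\ni i$ sends $2$ units to client $i$ and $d-1$ units to client $e$. Depot $0$ supplies the remaining, positive, demand of these clients.

Suppose that $\alpha v+\beta y$ is constant on the face defined by (7). Using (1), we may assume that $\alpha_{0k}=0$ for all $k$. Closing a spare depot in $\pi^0$ shows that its coefficient in $\beta$ is zero.

Let $(j,k)\notin A$ and $j\ne0$. In $\pi^k$, depot $j$ is open and has unused capacity. Moving some flow from $(0,k)$ to $(j,k)$ gives $\alpha_{jk}=0$.

Let $i\in e$. Moving a unit from $(i,i)$ to $(e,i)$ in $\pi^0$ gives $\alpha_{ei}=\alpha_{ii}$. Moving flow from $(e,e)$ to $(e,i)$ in $\pi^i$, and compensating through depot $0$, gives $\alpha_{ei}=\alpha_{ee}$. Since $G$ is connected, $\alpha$ has a common value $\bar\alpha$ on $A$.

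Comparing $\pi^j$ with $\pi^0$ now gives $\beta_j=-\bar\alpha\rho_j$ for $j\in J$. So, modulo (1), the equation is a multiple of (7). The face is proper, since moving flow to depot $0$ in $\pi^0$ makes (7) slack. ■

## 4 The Lower Bound for Expanders

**Theorem 6** *For every $\varepsilon\in(0,1)$ there are an integer $D$, a constant $\gamma\in(0,1)$ and an infinite family of connected $D$-regular graphs $G$ with the following property. Let $d\ge4D$. If a derivation for $I(G,d)$ has size at most $2^{\gamma m}$ and depth at most $t$, where $t\ge1$, and establishes $cv+fy\ge\zeta$, then*

$$z_{IP}-\zeta\ \ge\ (1-\varepsilon)\min\{1,\gamma d/t\}\,(z_{IP}-z_{LP}).$$

**Corollary 7** *Fix $\varepsilon\in(0,1)$ and let $G$ range over this family.*

**(1)** *If $d=4D$, every branch-and-cut proof of $cv+fy\ge z_{IP}$ has $2^{\Omega(m)}$ steps.*

**(2)** *If $d=2^m$, every branch-and-cut proof of a bound that closes more than the fraction $\varepsilon$ of the duality gap has $2^{\Omega(m)}$ steps.*

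*Proof.* In both cases Theorem 6 excludes a derivation of size at most $2^{\gamma m}$. For (2), note that its depth would be at most $2^{\gamma m}$, which is at most $\gamma d$ for large $m$. Now apply Proposition 4, with $L=O(m^2)$. ■

To prove Theorem 6 we close a random set of depots and construct flows that cost less than $z_{IP}$. These flows are infeasible, but they can be repaired on any small part of $G$ at no cost. We then show that each line holds for every such flow that has been repaired where the line has its largest coefficients.

### 4.1 The Graphs

Choose a prime $p\equiv1\pmod4$ so large that $D=p+1$ and $a=\lceil\sqrt D\,\rceil+1$ satisfy $6a+4\le\varepsilon D$. Lubotzky, Phillips and Sarnak (1988) construct infinitely many connected simple $D$-regular graphs with second largest eigenvalue at most $2\sqrt D$. In such a graph a vertex set $U$ spans at most $D|U|^2/(2\nu)+\sqrt D\,|U|$ edges (Alon and Chung (1988)).

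A set with $|U|\le\nu/D$ therefore spans at most $a|U|$ edges. This also holds for its subsets, so Hall's theorem gives the following.

**Observation 1** *If $|U|\le\nu/D$, the edges inside $U$ can be assigned to their ends so that no vertex receives more than $a$ edges.*

Let $\kappa=\lfloor\nu/(4D)\rfloor$, and assume that $\kappa\ge2$. For $T\subseteq V$, form $\mathrm{cl}(T)$ by repeatedly adding a vertex with at least $2a$ neighbors in the current set, until there is none.

**Observation 2** *If $|T|=\kappa$, then $|\mathrm{cl}(T)|\le2\kappa$.*

Indeed, after $\kappa+1$ additions we would have $2\kappa+1\le\nu/D$ vertices spanning at least $2a(\kappa+1)>a(2\kappa+1)$ edges.

A *pattern* is a vector $g$ with entries $g_{ie}\in\{0,1\}$, for $i\in e\in E$, such that $\sum_{e\ni i}g_{ie}\le3a$ for every $i$. It *covers* a vertex set $C$ if $g_{ie}+g_{i'e}\ge1$ for every edge $e=\{i,i'\}$ inside $C$.

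**Lemma 8** *Let $T,T_1,T_2$ have $\kappa$ elements each, and let the pattern $g$ cover $\mathrm{cl}(T)$. Then some pattern $g'$ covers both $\mathrm{cl}(T_1)$ and $\mathrm{cl}(T_2)$, and differs from $g$ at no more than $4\kappa$ vertices, none of them in $T$.*

*Proof.* Let $C=\mathrm{cl}(T)$ and $U=(\mathrm{cl}(T_1)\cup\mathrm{cl}(T_2))\setminus C$. Then $|U|\le4\kappa\le\nu/D$. Keep $g$ outside $U$. For $i\in U$, put $g'_{ie}=1$ exactly when $e$ joins $i$ to $C$, or $e$ lies inside $U$ and is assigned to $i$ by Observation 1. There are fewer than $2a$ edges of the first kind and at most $a$ of the second. So $g'$ is a pattern, and it covers $C\cup U$. ■

### 4.2 A Family of Locally Feasible Flows

For numbers $b_i$, $i\in V$, and $h_{ie}$, $i\in e\in E$, define $v(b,h)$ as follows. Here $e=\{i,i'\}$, $j$ is any spare depot, and all other entries are zero.

$$\begin{aligned}
v_{ii}&=d-b_i,& v_{ei}&=h_{ie},& v_{ee}&=d+1-h_{ie}-h_{i'e},\\
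v_{ji}&=\frac1\nu\Big(b_i-\sum_{e\ni i}h_{ie}\Big),& v_{je}&=\frac1\nu\,(h_{ie}+h_{i'e}-1).
\end{aligned}\tag{9}$$

This vector satisfies (1). Every depot in $E$ has load $d+1$, and the spare depots share equally the load

$$\ell=\sum_{i\in V}b_i-|E|.\tag{10}$$

The map (9) is affine. Let $u_{ie}$ be the vector by which $v(b,h)$ changes when $h_{ie}$ increases by one.

Fix an independent set $Z\subseteq V$ and a number $\theta\in(0,1]$. Let $y^Z\in X^K$ close exactly the depots in $Z$. Let $E'$ be the set of edges with no end in $Z$, and let $D'_i$ be the degree of $i$ in $E'$. Put

$$b_i=d\quad(i\in Z),\qquad b_i=(1-\theta)D'_i/2+3a\theta\quad(i\notin Z).$$

Let $R=d/(4D)\ge1$ and $0\le r\le R$. A *test flow with pattern $g$ and radius $r$* is a vector $v(b,h)$ with

$$|h_{ie}-2R|\le r\quad(i\in Z),\qquad h_{ie}=\frac{1-\theta}2\,[e\in E']+\theta g_{ie}\quad(i\notin Z),$$

where $[e\in E']$ is $1$ or $0$ according as $e\in E'$ or not.

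**Lemma 9** *Let $v$ be a test flow with pattern $g$. The only constraints in (1)–(3) that $(v,y^Z)$ can violate are $v_{ee}\le dy_e$ and $v_{je}\ge0$, where $j$ is spare and $e=\{i,i'\}$ has $g_{ie}=g_{i'e}=0$. If $|Z|\le2\nu/D$, then*

$$cv+fy^Z\le z_{IP}-\theta(1-\varepsilon)|E|.$$

*Proof.* For $i\in Z$ we have $1\le h_{ie}\le3d/(4D)$, and for $i\notin Z$ we have $0\le h_{ie}\le1$. In both cases $\sum_{e\ni i}h_{ie}\le b_i\le d$. By (9) and (10), all constraints hold except possibly those listed, which say that $h_{ie}+h_{i'e}\ge1$. This is true if $e$ meets $Z$. If $e\in E'$, the sum equals $1-\theta+\theta(g_{ie}+g_{i'e})$.

Since $Z$ is independent, $|E'|=|E|-D|Z|$. By (8) and (10),

$$cv+fy^Z-z_{IP}=\sum_{i\notin Z}b_i+D|Z|-|E|=\theta\big(3a(\nu-|Z|)-|E'|\big).$$

This is at most $\theta((3a+2)\nu-|E|)$. Finally, $(3a+2)\nu\le\varepsilon D\nu/2=\varepsilon|E|$. ■

### 4.3 Proof of Theorem 6

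For a left-hand side $w$, give vertex $i$ the weight

$$\omega_i(w)=\sum_{e\ni i}|wu_{ie}|.$$

Let $T(w)$ consist of the $\kappa$ vertices of largest weight, with ties broken by a fixed order. This set depends only on $w$. Put $\beta=1/(16D^3)$.

**Lemma 10** *For a derivation of size less than $\frac12\exp(\beta\kappa/4)$, there is an independent set $Z$ with $|Z|\le2\nu/D$ such that $|Z\cap T(w)|\ge\beta\kappa$ for every left-hand side $w$ in the derivation.*

*Proof.* Mark the vertices independently with probability $1/D$, and let $Z$ consist of the marked vertices with no marked neighbor. Each vertex belongs to $Z$ with probability between $1/(4D)$ and $1/D$. By Markov's inequality, $|Z|\le2\nu/D$ with probability at least $1/2$.

A set $T(w)$ contains at least $\kappa/(2D^2)$ vertices at pairwise distance at least three. Their memberships in $Z$ are independent events, and the expected number that occur is at least $2\beta\kappa$. By the Chernoff bound, $|Z\cap T(w)|<\beta\kappa$ with probability at most $\exp(-\beta\kappa/4)$. A union bound completes the proof. ■

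Choose $\gamma\le1/(256D^4)$ so small that $2^{\gamma m}<\frac12\exp(\beta\kappa/4)$ for all large graphs in the family, and discard the other graphs. Consider a derivation as in the theorem, and take $Z$ from Lemma 10. Put

$$\theta=\min\{1,\gamma d/t\},\qquad\delta=4\theta/\beta.$$

Then $t\delta\le64D^3\gamma d\le R$.

*Claim. Let $wv\ge\varphi(y)$ be a line of depth $t'$. Then $wv\ge\varphi(y^Z)$ for every test flow $v$ of radius $R-t'\delta$ whose pattern covers $\mathrm{cl}(T(w))$.*

We use induction along the derivation.

*Case 1: the line is of type (R0).* By Lemma 9, only the constraints $v_{ee}\le dy_e$ and $v_{je}\ge0$ need attention. For these, the two ends of $e$ are the only vertices of positive weight. Both lie in $T(w)$, so the pattern has $g_{ie}+g_{i'e}\ge1$, and the constraint holds.

*Case 2: the line is of type (R2).* Both premises have the same set $T(w)$ and depth at most $t'$. The induction hypothesis applies to $v$ for each of them.

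*Case 3: the line is of type (R1).* Let the premises have left-hand sides $w_1$ and $w_2$. Let $\omega^*$ be the smallest weight $\omega_i(w)$ in $T(w)$. We change $v$ in two ways.

First, replace its pattern by the one that Lemma 8 gives for $T(w),T(w_1),T(w_2)$. This changes $h$ at no more than $4\kappa$ vertices, each of weight at most $\omega^*$. Each entry changes by at most $\theta$. So $wv$ increases by at most $4\kappa\theta\omega^*$.

Second, for all $i\in Z\cap T(w)$ and $e\ni i$, subtract $\delta\,\mathrm{sign}(wu_{ie})$ from $h_{ie}$. This decreases $wv$ by

$$\delta\sum_{i\in Z\cap T(w)}\omega_i(w)\ \ge\ \delta\beta\kappa\omega^*=4\kappa\theta\omega^*.$$

The result is a test flow $v'$ of radius $R-(t'-1)\delta$ with $wv'\le wv$. Its pattern covers $\mathrm{cl}(T(w_1))$ and $\mathrm{cl}(T(w_2))$. The premises have depth at most $t'-1$, so $(v',y^Z)$ satisfies both of them. It therefore satisfies their combination, and $wv\ge wv'\ge\varphi(y^Z)$. This proves the claim.

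Apply the claim to the line $cv\ge\varphi(y)$ that establishes the bound $\zeta$. By Observations 1 and 2, some pattern covers $\mathrm{cl}(T(c))$. Let $v$ be the test flow with this pattern and radius zero. Lemma 9 gives

$$\zeta\le\varphi(y^Z)+fy^Z\le cv+fy^Z\le z_{IP}-\theta(1-\varepsilon)|E|.$$

By Theorem 5, $|E|\ge z_{IP}-z_{LP}$. ■

## 5 Support Graphs of Large Treewidth

Proposition 3 shows that small treewidth guarantees a short derivation. Large treewidth does not make every inequality hard, since flow cover inequalities have complete bipartite support graphs. It does, however, force a hard inequality on a subgraph.

**Theorem 11** *Let $H$ be a bipartite graph of depots and clients with a $60\kappa\times60\kappa$ grid minor, where $\kappa\ge1$ is an integer. There is a CFL instance with integer data, on some of the vertices of $H$ and one spare depot, that has a submodular inequality with the following properties. Its support graph is a subgraph of $H$, and every derivation establishing it has size at least $\exp(\kappa/225)$.*

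A graph of treewidth $\tau$ has a grid minor of side $\Omega(\tau^{1/10})$ (Chuzhoy and Tan (2021)), and of side $\Omega(\tau)$ if it is planar (Robertson, Seymour and Thomas (1994)). For large $\tau$, Theorem 11 thus gives the lower bound $2^{\Omega(\tau^{1/10})}$ in general and $2^{\Omega(\tau)}$ in the planar case. In the planar case the exponent in Proposition 3 is therefore correct up to a constant factor.

*Proof.* Let $G=(V,E)$ be the $6\kappa\times6\kappa$ grid. We imitate $I(G,d)$ inside $H$, with a tree in place of each pair of a depot and its client.

*The support graph.* We find disjoint trees $B_x$ in $H$, for $x\in V\cup E$, such that:

* each $B_x$ contains a distinguished arc $(j_x,k_x)$;
* for $i\in V$, the depot $j_i$ is a leaf of $B_i$;
* for $i\in e$, an arc of $H$, called a *link*, joins a client of $B_i$ to a depot of $B_e$.

Number the rows and columns of both grids from zero. To the vertex $i=(p,q)$ of $G$ assign the branch sets of the points $(10p,10q)$ and $(10p+1,10q)$ of the minor. Start $B_i$ as a spanning tree of their union. The branch sets of $(10p+1,10q+1)$ and $(10p+1,10q+2)$ allow us to attach a path with one or two new vertices that ends in a depot. Call this depot $j_i$ and its neighbor on the path $k_i$.

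For $e=\{i,i'\}$, the intermediate branch sets on the corresponding row or column contain the interior of a path from $B_i$ to $B_{i'}$ with at least eight interior vertices. Among these choose five consecutive ones, beginning with a client. The middle three form $B_e$. Its client is $k_e$, and one of its two depots is $j_e$. Add the remaining two parts of the path to $B_i$ and $B_{i'}$. The two arcs of the path that leave $B_e$ are the links.

*The instance.* Let $J$ and $K=N$ be the depots and clients of the trees, and let $A$ consist of the tree arcs and the links. Let $v^0$ send $10$ units on every tree arc and nothing elsewhere. The demands and capacities are the totals under $v^0$, except that each depot $j_e$, $e\in E$, has one more unit of capacity. Add a spare depot $0$ of capacity $d(N)+1$.

We have $F(J)=d(N)$. The clients in $B_i$ and in the trees $B_e$, $e\ni i$, are joined by $A$ only to depots of these trees. When $j_i$ is closed, their demand exceeds the remaining capacity by $10-\deg(i)$. Hence

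$$\rho_{j_i}\ge10-\deg(i).\tag{11}$$

*Tight solutions.* Let $\sigma_x$ have entry $+1$ on $(j_x,k_x)$ and $-1$ on $(0,k_x)$. For $i\in e$, consider the cycle that goes from depot $0$ to $k_i$, through $B_i$, the link and $B_e$ to $k_e$, and back to $0$. Let $u_{ie}$ be $+1$ on its arcs traversed from a client to a depot, and $-1$ on its other arcs. The cycle avoids the leaf $j_i$, and $u_{ie}$ changes no client total and no depot load.

Call $Z\subseteq V$ *scattered* if no $2\times2$ block of $G$ contains two of its vertices. Such a set is independent. For $i\in Z$, put $b_i=10$ and $h_{ie}=2$. For $i\notin Z$, put $h_{ie}=0$ if $e$ meets $Z$ and $h_{ie}=1/2$ otherwise, and put $b_i=\sum_{e\ni i}h_{ie}$. Define

$$v^Z=v^0+\sum_{e\in E}\sigma_e-\sum_{i\in V}b_i\sigma_i+\sum_{e\in E}\sum_{i\in e}h_{ie}u_{ie},$$

and let $y^Z$ close exactly the depots $j_i$, $i\in Z$.

The arc $(j_i,k_i)$ carries $10-b_i$. Every other tree arc carries at least $2$, and the links carry $h_{ie}$. Depot $0$ sends $10-2\deg(i)>0$ to $k_i$ for $i\in Z$, one unit to $k_e$ if $e$ meets $Z$, and nothing else. So $(v^Z,y^Z)$ is feasible. Its flow outside $A$ is $\sum_{i\in Z}(10-\deg(i))$. By (11) and the validity of (4), it satisfies (4) with equality.

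With $y^Z$ fixed, we can move a small distance from $v^Z$ in both directions along each of the vectors

$$u_{ie}\quad(i\in Z,\ e\ni i),\qquad\quad\sigma_i-u_{ie}-\sigma_{i'}+u_{i'e}\quad(e=\{i,i'\},\ e\cap Z=\emptyset).\tag{12}$$

Indeed, these vectors preserve (1) and involve only arcs with positive flow. In the second vector the arcs at depot $0$ cancel. The only loads that it changes are those of $j_i$ and $j_{i'}$, and both depots have unused capacity at least $1/2$.

*The choice of $Z$.* Suppose that a derivation of size less than $\exp(\kappa/225)$ establishes (4). For a left-hand side $w$, let

$$S(w)=\{i\in V:wu_{ie}\ne0\text{ for some }e\ni i\}.$$

Mark the vertices of $G$ independently with probability $1/9$. Put a marked vertex in $Z$ if no other vertex of the $3\times3$ block centered at it is marked. Then $Z$ is scattered, and it contains each vertex with probability at least $\frac19(\frac89)^8>\frac1{25}$.

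A set of at least $\kappa$ vertices contains at least $\kappa/9$ that agree modulo three in both coordinates. Their blocks are disjoint, so $Z$ misses the set with probability at most $\exp(-\kappa/225)$. We can therefore fix a scattered $Z$ that meets every set $S(w)$ of the derivation with $|S(w)|\ge\kappa$.

*An invariant.* Call a line *tight* if it holds with equality at $(v^Z,y^Z)$. Since lines are valid, the left-hand side $w$ of a tight line is orthogonal to the vectors (12). The first kind gives $S(w)\cap Z=\emptyset$, and hence $|S(w)|<\kappa$. The second kind gives $w\sigma_i=w\sigma_{i'}$ whenever $i$ and $i'$ are adjacent and lie outside $Z\cup S(w)$.

Divide $G$ into $3\kappa$ horizontal strips of two rows each, and also into $3\kappa$ vertical strips of two columns each. Since $Z$ is scattered, each strip remains connected when $Z$ is deleted, and each horizontal strip still meets each vertical strip. Strips of both kinds avoid $S(w)$. So $w\sigma_i$ takes a single value $\mu(w)$ on all vertices outside $Z$ that lie in a strip avoiding $S(w)$.

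We show by induction that $\mu(w)=0$ for every tight line.

For (R0), the capacity constraint of depot $0$ is not tight. Every other constraint has $w\sigma_i\ne0$ for at most one $i\in V$, while a strip has more than one vertex outside $Z$.

For (R2), one of the premises is tight and has the same $w$.

For (R1), let $w=\alpha_1w_1+\alpha_2w_2$. Both premises are tight. The sets $S(w)$, $S(w_1)$ and $S(w_2)$ have fewer than $3\kappa$ vertices together, so some horizontal strip avoids all three. Evaluating at a vertex of this strip outside $Z$ gives $\mu(w)=\alpha_1\mu(w_1)+\alpha_2\mu(w_2)=0$.

The line that establishes (4) is tight, because it is valid and $(v^Z,y^Z)$ satisfies (4) with equality. Its left-hand side is $-v(A)$, so $w\sigma_i=-1$ for all $i$, and $\mu(w)=-1$. This is a contradiction. ■

## 6 Concluding Remarks

We have shown that the general submodular inequalities cannot, in the worst case, be replaced efficiently by the other standard cuts for CFL together with branching on the depot variables. Better separation routines for those cuts do not change this. Neither do further aggregate variables, since (C3) already permits arbitrary linear forms. The hard inequalities have support graphs of large treewidth, and these graphs can be sparse and even planar.

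Our model does not include branching on flow variables, arguments by symmetry or dominance, or extended formulations whose new variables are not linear functions of the old ones. The upper bound of Proposition 3 concerns derivations, and we do not claim that it can be attained with split cuts.

Two questions remain open. Part (2) of Corollary 7 uses large demands. For bounded data, Theorem 6 shows only that a derivation of size at most $2^{\gamma m}$ and depth $t$ leaves a fraction $\Omega(1/t)$ of the gap, and we do not know whether it must leave a constant fraction. We also do not know whether the lower bound $2^{\Omega(\tau)}$ holds for all graphs of treewidth $\tau$.
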